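# On the Third-Order Asymptotics of Minimax Estimation Under Weighted MSE

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider estimating a vector parameter, known to lie in a compact set, from $n$ i.i.d. samples under a weighted mean squared error (MSE). Earlier work describes the second-order term of the minimax risk. This paper determines the next term when the hardest parameter lies on the boundary. For general smooth models, we show that the risk is governed by the ground state energy of a Schrödinger operator on the parameter set enlarged by $\kappa/\sqrt n$ in the Fisher metric. The constant $\kappa$ is the same for all models, weights and dimensions, and satisfies $1+\pi/2\le\kappa\le41/12$. For a nondegenerate boundary maximizer, this gives the exact coefficients of $n^{-1}$, $n^{-4/3}$ and $n^{-3/2}$. It also gives the exact second-order term for every finite degree, and the third term for the bounded normal mean. Estimators attaining the expansions are constructed.**

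## I. Introduction

### A. Motivation

Let $X_1,\dots,X_n$ be i.i.d. from $P_X(x;\theta)$, where $\theta$ belongs to a known compact set $\mathcal D\subset\mathbb R^l$. For a positive-definite weight $W(\theta)$, the minimax risk is

$$r_n=\inf_{\hat\theta}\sup_{\theta\in\mathcal D}\mathbb E_\theta\big[(\hat\theta-\theta)^{\mathrm T}W(\theta)(\hat\theta-\theta)\big].$$

Let $J$ be the Fisher information matrix, $a=\operatorname{tr}(WJ^{-1})$, and $1/J^*=\max_{\mathcal D}a$. The main theorem of Peng, Li and Huang [1] states that

$$r_n=\frac1{nJ^*}-\Theta\big(n^{-\frac{2d+2}{d+2}}\big),\tag{1}$$

where the degree $d$ measures the flatness of $a$ at its maximizer.

When the constraint is active, the typical degree is $d=1$. Even an exact constant in (1) is then of limited use, since the following term turns out to be smaller only by the factor $n^{-1/6}$. That term depends on a layer of width $n^{-1/2}$ along the boundary, where optimal estimators are not small perturbations of maximum likelihood. This raises the question: *how much does the boundary layer contribute to the minimax risk?*

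### B. Main Contributions

- *A universal boundary shift:* The layer acts like an outward displacement of the boundary by the Fisher distance $\kappa/\sqrt n$ (Theorem 7). The maximizers of $a$ need not be unique or nondegenerate.
- *Exact second- and third-order terms:* We obtain three-term expansions for $d=1$ and for Gaussian means, and an asymptotic equivalent of the second-order term for every finite $d$ (Theorem 8). Corners are treated to second order (Theorem 9). The results also show that the definition of $d$ in [1] needs a correction (Remark 10).
- *Third-order optimal estimators:* The expansions are attained by a residual built from the ground state and a one-dimensional boundary profile (see (24)).

### C. Related Works

For a unit-variance normal mean in $[-m,m]$, Levit [2] and Bickel [3] proved that the minimax risk is $1-\pi^2/m^2+o(m^{-2})$. Vector means are treated in [3], [4]. Levit [5] connected second-order optimality in general models with positive solutions of elliptic and Schrödinger equations. Other non-Gaussian results include [6], [7]. The use of the logarithmic gradient of a ground state as a residual comes from this literature.

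For nonconstant information, Tsang [8] expressed minimax lower bounds through ground state energies. The rate (1) and a scalar predecessor with some exact coefficients appear in [1], [9]. Sudijono, Dobriban and Tchetgen Tchetgen [10] found an Airy constant at order $n^{-4/3}$ in a binomial model for randomized experiments, with remainder $o(n^{-4/3})$. Young [11] sharpened the van Trees bound using priors that do not vanish on the boundary. We know of no earlier determination of the third term, even for the bounded normal mean.

Three further ideas have precedents. Differential inequalities for the bias go back to Hodges and Lehmann [12]. The Airy and oscillator structure of our eigenvalue is that of the confined Stark effect, studied by Cornean et al. [13]. Replacing a boundary layer by a shifted boundary is familiar from corrected diffusion approximations [14]. The new steps here are the identification of the shift for minimax estimation and the matching bounds that prove its universality.

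### D. Notations

We write $h=n^{-1/2}$ and $|x|_M^2=x^{\mathrm T}Mx$. The normalized risk is $R_n(\theta;\hat\theta)=n\mathbb E_\theta|\hat\theta-\theta|_{W(\theta)}^2$. The letters $C,\eta$ denote positive constants, independent of $n$ and $\theta$, which may change between lines.

## II. Preliminaries and Definitions

### A. Smoothness, Degree and Ground State Energy

We assume throughout that the following hold on the closure of a smooth bounded open set $\mathcal U\supset\mathcal D$.

- The densities are positive and the parameter is identifiable.
- $J$ and $W$ are $C^\infty$ and positive definite.
- For some integer $k>l/2+6$, the function $f_x=\log P_X(x;\cdot)$ is $C^k$, and $\sup_\theta\mathbb E_\theta\|f_X\|_{C^k}^p<\infty$ for every $p$.

Then $\theta\mapsto\sqrt{P_X(\cdot;\theta)}$ is continuously differentiable in $L^2$. Hence the mean of a statistic with locally bounded second moment is $C^1$ and can be differentiated under the integral sign [15, Ch. I, §7].

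Extend $J$ and $W$ from a neighborhood of $\mathcal D$ to smooth positive-definite fields on $\mathbb R^l$ that are constant outside a compact set. Put

$$V=1/J^*-a,\qquad A=J^{-1}WJ^{-1},\qquad \mathcal S=\{\theta\in\mathcal D:V(\theta)=0\}.$$

Set $\iota=0$ for the model $\mathcal N(\theta,\Sigma)$ with constant $\Sigma$ and $W$, and $\iota=1$ otherwise.

**Definition 1 (Degree).** *The degree is $d=\sup_{\theta\in\mathcal S}\inf\{j\ge1:D^ja(\theta)\neq0\}$.*

The boundary only needs to be smooth near $\mathcal S$.

**Condition (B).** *Some $\mathcal D_0\subset\mathcal D$, the closure of a connected open set with $C^\infty$ boundary, contains a relative neighborhood of $\mathcal S$ in $\mathcal D$.*

Under (B), fix a smooth function $s$ that is positive inside $\mathcal D_0$, negative outside, and constant outside a compact set. Near $\partial\mathcal D_0$, let it equal the signed distance in the Riemannian metric $J$. For $c\ge0$ and large $n$, the set $\Omega_c=\{s>-ch\}$ is $\mathcal D_0$ enlarged by the Fisher distance $c/\sqrt n$.

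**Definition 2 (Ground State Energy).** *Let*

$$\Lambda_n(c)=\min_{u\in H_0^1(\Omega_c),\ \|u\|_2=1}\int\big(4h^2|\nabla u|_A^2+Vu^2\big)\,d\theta,\qquad \epsilon_n=\Lambda_n(0)^2+\iota h^2.$$

Test functions near $\mathcal S$ give $\Lambda_n(0)\to0$. Poincaré's inequality gives $\Lambda_n(0)\ge\eta h^2$, so $h^4=O(\epsilon_n)$.

### B. Bias-Corrected Estimator and Boundary Constant

Let $Z=Z(\theta)=hJ^{-1}(\theta)\sum_i\nabla f_{X_i}(\theta)$. We use the classical bias correction in the following form.

**Lemma 3.** *There is an estimator $T$ such that, uniformly on $\mathcal D$, the error $\xi=(T-\theta)/h$ has bounded moments of all orders and*

$$\mathbb E|\xi-Z|^2+|\mathbb E\xi|+\|\mathbb E\xi\xi^{\mathrm T}-J^{-1}\|=O(\iota h^2),\qquad \mathbb E\xi_i\xi_j\xi_k=O(\iota h).$$

The boundary constant comes from estimating a nonnegative normal mean. Let $Y\sim\mathcal N(t,1)$ with $t\ge0$, and write $\mathsf E_t$ for its expectation. The estimator $Y+g(Y)$ has bias $b(t)=\mathsf E_tg$ and excess risk

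$$\Delta_g(t)=\mathsf E_t(Y+g(Y)-t)^2-1=2b'(t)+\mathsf E_tg^2.$$

For Lipschitz $g$, integration by parts gives $\Delta_g=\mathsf E_tq_g$, where $q_g=2g'+g^2$.

**Definition 4 (Boundary Constant).** *Call $c>0$ feasible if some measurable $g$ satisfies*

$$\Delta_g(t)\le0\quad\text{and}\quad\mathsf E_tg\ge\frac2{t+c}\qquad\text{for all }t\ge0.\tag{2}$$

*Let $\kappa$ be the infimum of the feasible numbers.*

**Lemma 5.** *(a) $1+\pi/2\le\kappa\le41/12$.*

*(b) For any $c>\kappa$ and $M>0$ there is a bounded smooth $g$ with $\Delta_g<0$ on $[0,\infty)$ such that, for large $x$,*

$$q_g(x)\le-Mx^{-4},\qquad \frac{d^j}{dx^j}\Big(g(x)-\frac2{x+c}\Big)=O(x^{-3-j}),\quad 0\le j\le3.\tag{3}$$

Lemmas 3 and 5 are proved in Appendix A.

## III. Expansion of the Minimax Risk under Weighted MSE

### A. Risk of Residual Estimators

Define the vector field $e$ by $\operatorname{div}(J^{-1}Wx)=e^{\mathrm T}Wx$ for constant vectors $x$. It vanishes when $\iota=0$. For a vector field $\gamma$, put

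$$\mathcal Q\gamma=2h\operatorname{div}(J^{-1}W\gamma)+|\gamma|_W^2,\qquad \hat\theta_\gamma=T+h\gamma(T)+h^2e(T).$$

For positive $u$, differentiation gives

$$\mathcal Q(2hJ^{-1}\nabla\log u)=4h^2u^{-1}\operatorname{div}(A\nabla u).\tag{4}$$

**Lemma 6.** *(a) Let $\hat\theta$ have bounded risk on $\mathcal D$. Put $\Gamma=(\hat\theta-\theta)/h-Z-he$ and $\gamma=\mathbb E_\theta\Gamma$. In the interior of $\mathcal D$, $\gamma$ is $C^1$ and*

$$R_n(\theta;\hat\theta)=a+\mathcal Q\gamma+\mathbb E|\Gamma-\gamma|_W^2+O(\iota h^2),$$

*with a remainder independent of $\hat\theta$.*

*(b) Let $\theta\in\mathcal D$, $\sup|\gamma|\le B$ and $h\le\rho\le B_0$. Suppose that $h^j|D^j\gamma|\le B_0\rho^{j+1}$ for $0\le j\le3$ on the ball of radius $h/(B_0\rho)$ about $\theta$. Then*

$$|R_n(\theta;\hat\theta_\gamma)-a-\mathcal Q\gamma|\le C(B_0)(\rho^4+\iota h^2)+C(B_0,B)\rho^5.$$

*Proof.* For $\bar\gamma=\gamma+he$ we have

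$$2h\operatorname{tr}(J^{-1}WD\bar\gamma)+|\bar\gamma|_W^2=\mathcal Q\gamma+h^2\big(2\operatorname{div}(J^{-1}We)-|e|_W^2\big).\tag{5}$$

In (a), differentiating the bias $h\bar\gamma$ gives $\mathbb E[\Gamma Z^{\mathrm T}]=h(D\bar\gamma)J^{-1}$. Expand $\mathbb E|Z+\Gamma+he|_W^2$ and use (5).

In (b), apply Taylor's formula inside the ball, and Markov's inequality with a high moment outside it. This gives

$$\bar\gamma(T)=\bar\gamma+hD\bar\gamma\,\xi+\tfrac12h^2D^2\bar\gamma[\xi,\xi]+\mathrm{rem},\qquad\|\mathrm{rem}\|_{L^2}\le C(B_0)\rho^4+C(B_0,B)\rho^5.$$

Expand $\mathbb E|\xi+\bar\gamma(T)|_W^2$ using Lemma 3. Apart from $a$, the left side of (5), and the terms containing $\mathrm{rem}$, every term is $O(\rho^4+\iota h^2+\iota h\rho^3)=O(\rho^4+\iota h^2)$. □

### B. Main Results

**Theorem 7.** *Assume (B), and let $0<c_-<\kappa<c_+$. There is $C$ such that, for all large $n$,*

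$$\frac1{J^*}-\Lambda_n(c_-)-C\epsilon_n\ \le\ nr_n\ \le\ \frac1{J^*}-\Lambda_n(c_+)+C\epsilon_n.\tag{6}$$

Let $-z_1=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$.

**Theorem 8.** *Assume (B).*

*(i) If $d<\infty$, then $\Lambda_n(0)=\Theta(n^{-d/(d+2)})$ and*

$$r_n=\frac1{nJ^*}-(1+o(1))\frac{\Lambda_n(0)}n.$$

*(ii) Let $\mathcal S=\{\theta^*\}$ and $\nabla a(\theta^*)\ne0$, so that $\theta^*\in\partial\mathcal D$. Suppose that the Hessian of $V|_{\partial\mathcal D}$ at $\theta^*$ has positive eigenvalues $\alpha_1,\dots,\alpha_{l-1}$ relative to the form $A^{-1}$ on the tangent space. Then, with all quantities evaluated at $\theta^*$,*

$$\boxed{\,r_n=\frac1{nJ^*}-\frac{z_1\big(4|\nabla a|_A^2\big)^{1/3}}{n^{4/3}}+\frac{\kappa|\nabla a|_{J^{-1}}-\sum_{i=1}^{l-1}\sqrt{2\alpha_i}}{n^{3/2}}+o(n^{-3/2}).\,}\tag{7}$$

*(iii) Let $\mathcal S$ be a single interior point at which $A\nabla^2V$ has positive eigenvalues $\alpha_1,\dots,\alpha_l$. Then*

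$$r_n=\frac1{nJ^*}-n^{-3/2}\sum_{i=1}^l\sqrt{2\alpha_i}+O(n^{-2}).$$

*(iv) Let $\iota=0$. Let $\lambda_1$ and $\varphi$ be the first Dirichlet eigenvalue and the $L^2$-normalized eigenfunction of $-\operatorname{div}(A\nabla)$ on $\mathcal D$, and let $\mathsf n$ be the unit normal. Then*

$$r_n=\frac{\operatorname{tr}(W\Sigma)}n-\frac{4\lambda_1}{n^2}+\frac{4\kappa+o(1)}{n^{5/2}}\int_{\partial\mathcal D}|\nabla\varphi|_A^2\,|\mathsf n|_\Sigma\,dS.$$

To handle corners, call a nonempty open convex cone $\mathcal C$ *tangent* to $\mathcal D$ at $\theta^*$ if two conditions hold. First, each compact subset of $\mathcal C$ lies in $(\mathcal D-\theta^*)/r$ for all small $r>0$. Second, $\operatorname{dist}(\theta-\theta^*,\mathcal C)=o(|\theta-\theta^*|)$ for $\theta\in\mathcal D$. Every point of a convex body has such a cone.

**Theorem 9.** *Let $\mathcal S=\{\theta^*\}$, with tangent cone $\mathcal C$ and degree $d<\infty$. Suppose that the degree-$d$ Taylor form $P$ of $V$ at $\theta^*$ is positive on $\overline{\mathcal C}\setminus\{0\}$. Then*

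$$r_n=\frac1{nJ^*}-(\lambda_*+o(1))\,n^{-\frac{2d+2}{d+2}},\qquad \lambda_*=\inf_{f\in C_c^\infty(\mathcal C),\ \|f\|_2=1}\int\big(4|\nabla f|^2_{A(\theta^*)}+Pf^2\big).$$

The three theorems are proved in Appendix B.

### C. Examples

**Example (Trinomial).** As in [1], let $\mathcal D=\{p_1,p_2\ge0,\ p_1+2p_2\le1\}$. Take $T$ to be the empirical frequencies. The singularities on the edges of the simplex do no harm. Indeed, outside a neighborhood of $\mathcal S$ the proofs only need $R_n(\theta;T)\le1/J^*-\eta$, and here $R_n(\theta;T)=a(\theta)$.

(i) For $W=I$, the maximizer is $(2/5,3/10)$. There $\nabla a=(1/5,2/5)$ and $J^{-1}\nabla a=(0,3/50)$. On the tangent vector $(2,-1)$, the Hessian of $V$ equals $10$ and the form $A^{-1}$ equals $625/9$. Thus $\alpha_1=18/125$, and (7) gives

$$r_n=\frac9{20n}-z_1\Big(\frac9{625}\Big)^{1/3}n^{-4/3}-\frac{6-\sqrt3\,\kappa}{5\sqrt5}\,n^{-3/2}+o(n^{-3/2}).$$

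(ii) For the loss $\sum_{i=1}^3(\hat p_i-p_i)^2$, the maximizer is the uniform distribution, which lies on the constraint. In orthonormal coordinates, the operator in Theorem 9 is $-\frac49\Delta+|x|^2$ on a half-plane. Hence $\lambda_*=\frac23+2$ and

$$r_n=\frac2{3n}-\frac{8}{3}n^{-3/2}+o(n^{-3/2}).$$

**Example (Bounded Normal Mean).** Apply Theorem 8(iv) to $[-1,1]$ with $m=\sqrt n$, and use monotonicity for intermediate $m$. The minimax risk for one $\mathcal N(\theta,1)$ observation with $|\theta|\le m$ is

$$1-\frac{\pi^2}{m^2}+\frac{2\pi^2\kappa}{m^3}+o(m^{-3}).$$

**Remark 10.** In [1], the degree is computed only along the rows of $W^{1/2}J^{-1}$, and this can give the wrong exponent. Take $\mathcal N(\theta,I_2)$ on $|\theta|\le1/2$, with $W=(1-V/2)I$ and $V=\theta_1^2\theta_2^2+\theta_1^6+\theta_2^6$. The rows give degree $6$ and predict order $n^{-7/4}$. Definition 1 gives $d=4$, and by Theorem 8(i) the true order is $n^{-5/3}$.

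## IV. Conclusion

A smooth constraint affects the minimax risk as a Dirichlet boundary displaced by $\kappa/\sqrt n$ in the Fisher metric. This yields exact second-order terms, and third-order terms for nondegenerate boundary maximizers and Gaussian means. We have characterized and bounded $\kappa$, but have no closed form for it. The third term at corners and the $n^{-2}$ coefficient in Theorem 8(iii) are not determined here.

## Appendix A: Proofs of the Preliminary Lemmas

### A. Proof of Lemma 3

If $\iota=0$, take the sample mean. Otherwise work in the Hilbert space $H=H^k(\mathcal U)\subset C^6(\overline{\mathcal U})$, and put $m_\theta=\mathbb E_\theta f_X\in H$. The function $m_\theta$ has its unique maximum at $\theta$, with Hessian $-J(\theta)$.

By the implicit function theorem, $\arg\max$ is a $C^4$ map near the compact set $\{m_\theta:\theta\in\mathcal D\}$. A smooth cutoff gives a map $\Phi:H\to\mathbb R^l$ that agrees with it near this set and is bounded together with three derivatives.

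Let $\bar f=n^{-1}\sum_if_{X_i}$ and $\zeta=(\bar f-m_\theta)/h$. All moments of $\|\zeta\|$ are bounded, by the Marcinkiewicz–Zygmund inequality in Hilbert space. Also $\Phi'(m_\theta)\zeta=Z$.

The function $\beta(\theta)=\frac12\mathbb E_\theta\Phi''(m_\theta)[\zeta,\zeta]$ does not depend on $n$. Both $m_\theta$ and $\beta$ are Lipschitz in $\theta$, by Cauchy–Schwarz and the Lipschitz continuity of $\sqrt{P_X(\cdot;\theta)}$ in $L^2$. Extend $\beta$ to a bounded Lipschitz function and set $T=\Phi(\bar f)-h^2\beta(\Phi(\bar f))$. Then

$$\xi=Z+h\big(\tfrac12\Phi''(m_\theta)[\zeta,\zeta]-\beta(\theta)\big)+O\big(h^2(1+\|\zeta\|)^3\big).$$

The middle term is centered, and bounded trilinear forms in $\zeta$ have expectation $O(h)$. All the claims follow. □

### B. Proof of Lemma 5(a)

Suppose (2) holds. The Cramér–Rao inequality gives $(1+b')^2+b^2\le1$. Hence $0<b\le1$ and $b'\le-(1-\sqrt{1-b^2})$. The function

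$$F(x)=\arcsin x+\frac{1+\sqrt{1-x^2}}x$$

has derivative $-1/(1-\sqrt{1-x^2})$, so $(F\circ b)'\ge1$. As $t\to\infty$,

$$t+1+\pi/2\le F(b(t))\le F\big(2/(t+c)\big)=t+c+o(1).$$

This proves the lower bound.

For the upper bound, let $g(x)=-x$ for $x\le-3/4$, and $g(x)=2/(x+41/12)$ otherwise. This function is Lipschitz and convex, so Jensen's inequality gives the bias condition in (2). Moreover $q_g=(x^2-2)\mathbb 1\{x<-3/4\}$, so $q_g(x)(e^{tx}-e^{-\sqrt2t})\le0$ for $t\ge0$. Therefore $\Delta_g(t)\le e^{-t^2/2-\sqrt2t}\,\mathsf E_0q_g$. With $\phi$ the standard normal density,

$$\mathsf E_0q_g=\tfrac34\phi(\tfrac34)-\int_{3/4}^\infty\phi=0.2258\ldots-0.2266\ldots<0.\qquad\square$$

### C. Proof of Lemma 5(b)

Choose a feasible $c_0<c$, with a function $g_*$ satisfying (2) and having bias $b$. We replace the tail of $g_*$ by an explicit one, and then use convexity to recover the risk lost in doing so.

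*Step 1: the bias.* Fix a smooth $g_0$ that vanishes near $-\infty$ and equals $2/(x+c_0)$ for $x\ge0$. Then $q_{g_0}$ has compact support in $(-\infty,0]$. Write $f^{[r]}(x)=r^{-1}f(x/r)$. Taylor's formula gives, uniformly in $r\ge1/2$ and $t\ge0$,

$$\mathsf E_tg_0^{[r]}=\frac2{t+rc_0}+O((1+t)^{-3}).\tag{8}$$

Since $2b'+b^2\le0$ and $b>0$, we have $(2/b)'\ge1$, and so $b\le2/t$. Thus $w(t)=\mathsf E_t(g_*-g_0)$ satisfies

$$-C(1+t)^{-3}\le w(t)\le C(1+t)^{-2}.\tag{9}$$

Since $\mathsf E_tg_*^2\le4$, the first three derivatives of $w$ are bounded. A central difference with step $t^{-2/3}$ then gives $w'=O(t^{-4/3})$. Consequently

$$\mathsf E_t[Y(g_*-g_0)]=tw+w'\ge-C(1+t)^{-4/3}.\tag{10}$$

*Step 2: Gaussian damping.* For large $N$, set

$$\chi(x)=e^{-x^2/(2N^2)},\qquad\sigma^{-2}=1+N^{-2},\qquad p(t)=\sigma e^{-t^2/(2N^2+2)}.$$

Completing the square shows that $\mathsf E_t[\chi(Y)f(Y/\sigma)]=p(t)\mathsf E_{\sigma t}f$. Hence

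$$\mathsf E_t\big[\chi\cdot\big(2(Y-t)f^{[\sigma]}+(f^{[\sigma]})^2\big)\big]=\frac{p(t)}{\sigma^2}\Big(\Delta_f(\sigma t)-\frac{2\,\mathsf E_{\sigma t}[Yf]}{N^2+1}\Big).$$

Let $g_1=\chi g_*^{[\sigma]}+(1-\chi)g_0^{[\sigma]}$ and $g_2=g_0^{[N]}$. Use convexity of the square, and apply the last identity to $g_*$ and $g_0$. Since $\Delta_{g_*}\le0$, we get

$$\sigma^2\Delta_{g_1}(t)\le-\frac{2p(t)}{N^2+1}\mathsf E_{\sigma t}[Y(g_*-g_0)]+\mathsf E_t\big[(1-\chi(Y))q_{g_0}(Y/\sigma)\big].$$

The last term is $O(N^{-2}e^{-t^2/2})$, and so is $\Delta_{g_2}=N^{-2}\mathsf E_tq_{g_0}(Y/N)$. By (10), with $C$ independent of $N$,

$$\max(\Delta_{g_1},\Delta_{g_2})\le CN^{-2}(1+t)^{-4/3}e^{-t^2/(4N^2)}.\tag{11}$$

*Step 3: mixing.* We have $\mathsf E_tg_1=\mathsf E_tg_0^{[\sigma]}+\sigma^{-1}p(t)w(\sigma t)$. For all large $N$ and all $t\ge0$, it follows that

$$\mathsf E_t(g_1-g_2)\ge\frac{\eta}{(1+t)(1+t/N)},\tag{12}$$

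with $\eta$ independent of $N$. Beyond a fixed $t_0$, this follows from (8) and (9). On $[0,t_0]$, the left side tends uniformly to $b>0$.

Choose $\tau$ with $(1-\tau)\sigma c_0+\tau Nc_0=c$, so that $\tau=\Theta(1/N)$. For $g_3=(1-\tau)g_1+\tau g_2$,

$$\Delta_{g_3}=(1-\tau)\Delta_{g_1}+\tau\Delta_{g_2}-\tau(1-\tau)\mathsf E_t(g_1-g_2)^2.$$

By (12), the ratio of the bound (11) to the subtracted term is at most

$$CN^{-1}(1+t)^{2/3}(1+t/N)^2e^{-t^2/(4N^2)}=O(N^{-1/3}).$$

For each large $N$ we therefore have $\Delta_{g_3}(t)\le-\eta_N(1+t)^{-4}$, with $\eta_N>0$.

*Step 4: smoothing.* Write $g_3=g_4+f$, where

$$g_4=(1-\tau)g_0^{[\sigma]}+\tau g_0^{[N]},\qquad f=(1-\tau)\chi\,(g_*-g_0)^{[\sigma]}.$$

For $x\ge0$, the function $g_4$ is rational and equals $2/(x+c)+O(x^{-3})$. Also

$$x^4q_{g_4}=-\tau(1-\tau)x^4\big(g_0^{[\sigma]}-g_0^{[N]}\big)^2\longrightarrow-4(c-\sigma c_0)(Nc_0-c).$$

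Fix $N$ so large that this limit is below $-M$.

The weight $\sup_{t\ge0}(1+t)^8\phi(x-t)$ is $O(\phi(x))$ for $x\le0$ and $O((1+x)^8)$ for $x\ge0$. The bound $\mathsf E_tg_*^2\le4$ and the factor $\chi$ make $f$ square integrable for this weight. Hence some $\tilde f\in C_c^\infty$ makes $\sup_t(1+t)^8\mathsf E_t(f-\tilde f)^2$ as small as desired.

For $g=g_4+\tilde f$, we have $|\Delta_g-\Delta_{g_3}|\le C(\mathsf E_t(f-\tilde f)^2)^{1/2}$. Thus $\Delta_g<0$ on $[0,\infty)$, and (3) holds. □

## Appendix B: Proofs of the Main Results

Under (B), write

$$t=s/h,\qquad \nu=J^{-1}\nabla s,\qquad\omega=|\nu|_W^2=|\nabla s|_A^2.$$

In a fixed collar of $\partial\mathcal D_0$ we have $\nu^{\mathrm T}\nabla s=|\nu|_J^2=1$ and $\omega\ge\omega_0>0$.

### A. Ground State Estimates

Fix $c>0$. Let $U\le V$ be a fixed smooth function with bounded derivatives, with $U\ge0$ on $\mathcal D_0$ and $U=0$ if $\iota=0$. Let $u>0$ be the normalized Dirichlet ground state on $\Omega_c$:

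$$-4h^2\operatorname{div}(A\nabla u)+Uu=\lambda u.\tag{13}$$

Put $v=u/(s+ch)$ and $N_U=\max_{2\le j\le4}\|D^jU\|_\infty$. The local scale of variation of $v$ is $h/\varrho$, where

$$\varrho=h+|U-\lambda|^{1/2}+(h|\nabla U|)^{1/3}+(h^2N_U)^{1/4}.$$

**Lemma 11.** *We have*

$$\lambda^2+\|Uu\|_2^2=O(\epsilon_n),\qquad h\|\nabla u\|_2\to0.\tag{14}$$

*Moreover, with $C$ independent of $U$,*

$$\varrho(\theta+hx)\le C\varrho(\theta)\big(1+\varrho(\theta)|x|\big),\tag{15}$$

$$h^j|D^j\log v|\le C\varrho^j\quad\text{on }\Omega_c,\quad1\le j\le4,\tag{16}$$

$$h|\nabla U|\le CU/t+Ch\sqrt{N_UU}\quad\text{where }t>0.\tag{17}$$

*Proof.* On $\Omega_c$ we have $U\ge-C\iota h$. Therefore $-C\iota h\le\lambda\le\Lambda_n(0)$ and $4h^2\int|\nabla u|_A^2\le\lambda+C\iota h$. Multiplying (13) by $Uu$ gives

$$\int U^2u^2=\lambda\int Uu^2-4h^2\int U|\nabla u|_A^2+2h^2\int u^2\operatorname{div}(A\nabla U).$$

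The right side is at most $|\lambda|\|Uu\|_2+O(\epsilon_n)$, which proves (14).

Taylor's formula for $U$ and $\nabla U$ gives (15). It also gives $0\le U-r|\nabla U|+N_Ur^2$ for $0<r\le\eta s$. Optimizing over $r$ proves (17).

For (16), rescale about $\theta$ by $r=\delta h/\varrho(\theta)$, where $\delta$ is small and depends only on the geometry. By the definition of $\varrho$, equation (13) becomes uniformly elliptic with coefficients bounded in $C^4$, independently of $U$ and $n$.

If $s(\theta)+ch\ge r/4$, the interior Harnack and Schauder estimates [17] give $|D^j\log u|\le Cr^{-j}$. The function $\log(s+ch)$ obeys the same bounds.

Otherwise, flatten the boundary using $x_l=(s+ch)/r$. The boundary Harnack inequality [16] states that a positive solution in a half-ball, vanishing on its flat part, satisfies $\sup u/x_l\le C\inf u/x_l$ on a smaller half-ball. The constant depends only on the dimension, the ellipticity and the coefficient bounds. Boundary Schauder estimates now give, on a still smaller half-ball,

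$$\|u/x_l\|_{C^4}\le C\|u\|_{C^5}\le C\inf u/x_l.$$

This proves (16). □

### B. Lower Bound in Theorem 7

Fix $0<c<\kappa$ and take $U=V$, so that $\lambda=\Lambda_n(c)$. Suppose the bound fails. Along a subsequence, there are then estimators with $R_n\le1/J^*-\lambda-K_n\epsilon_n$ on $\mathcal D$, where $K_n\to\infty$. We show that this makes $c$ feasible.

*Step 1: flux inequalities.* Let $\gamma_0=2hJ^{-1}\nabla\log u$, so that $\mathcal Q\gamma_0=V-\lambda$ by (4). After decreasing $K_n$ by a constant, Lemma 6(a) gives

$$2h\operatorname{div}\big(u^2J^{-1}W(\gamma-\gamma_0)\big)+u^2\,\mathbb E|\Gamma-\gamma_0|_W^2\le-K_n\epsilon_nu^2.\tag{18}$$

In the collar, put $G=\nu^{\mathrm T}W\Gamma/\omega$ and $G_0=\nu^{\mathrm T}W\gamma_0/\omega$. Then $|\Gamma-\gamma_0|_W^2\ge\omega(G-G_0)^2$, and $\mathbb EG^2$ is uniformly bounded.

For $y\in\partial\mathcal D_0$, let $y_t=y+th\nu(y)+O(t^2h^2)$ be the point reached by following the flow of $\nu$ for time $th$. Write Lebesgue measure as $j\,dy\,ds$ in these coordinates. Define $\mu_n>0$, a probability measure $m_n$ on $\partial\mathcal D_0$, and weights $w_t$ with $w_0=1$, by

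$$(u^2\omega j)(y_t)\,dy=\mu_n(t+c)^2w_t(y)\,m_n(dy).$$

The function $\varrho$ is uniformly bounded. For bounded $t\ge0$, (15) and (16) give

$$|\log w_t(y)|+\Big|G_0(y_t)-\frac2{t+c}\Big|\le C\varrho(y).\tag{19}$$

Set $F_n(t)=(t+c)^2\int\mathbb E_{y_t}[G-G_0]\,w_t\,dm_n$. Integrate (18) over $\{s>th\}$ and over $\{t_1h<s<t_2h\}$. For $t>0$ and $0<t_1<t_2$, the divergence theorem yields

$$2h\mu_nF_n(t)\ge K_n\epsilon_n\int_{s>th}u^2,\tag{20}$$

$$2F_n(t_2)-2F_n(t_1)+\int_{t_1}^{t_2}(t+c)^2\!\int\mathbb E_{y_t}(G-G_0)^2\,w_t\,dm_n\,dt\le0.\tag{21}$$

*Step 2: concentration of $m_n$.* Poincaré's inequality in the layer and (14) give $\int_{s<h}u^2\le Ch^2\|\nabla u\|_2^2\to0$. Since $F_n(1)=O(1)$, (20) implies $h\mu_n\ge\eta K_n\epsilon_n$. On the other hand, by (14) and (19),

$$h\mu_n\int_0^1\!\!\int V(y_t)^2\,dm_n\,dt\le C\|Vu\|_2^2\le C\epsilon_n.$$

Thus $\int V^2dm_n\to0$. On the boundary $\varrho=\sqrt V+o(1)$ uniformly, so

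$$\int\varrho\,dm_n\to0.\tag{22}$$

*Step 3: the limit experiment.* Let $\mathbb P_{n,t}$ be the joint law of $y\sim m_n$ and a sample drawn with parameter $y_t$. Define the statistics

$$Y_n=\nabla s(y)^{\mathrm T}Z(y),\qquad G_n=\frac{\nu(y)^{\mathrm T}W(y)(\hat\theta-T)}{h\,\omega(y)},$$

neither of which depends on $t$. Lemma 3 gives $\sup_y\mathbb E_{y_t}(G-G_n)^2\to0$ for each $t\ge0$. The central limit theorem and Taylor's formula, both uniform in $y$, show that under $\mathbb P_{n,0}$,

$$Y_n\Rightarrow\mathcal N(0,1),\qquad\log\frac{d\mathbb P_{n,t}}{d\mathbb P_{n,0}}=tY_n-\frac{t^2}2+o_P(1).$$

Pass to a subsequence on which $(G_n,Y_n)\Rightarrow(G_\infty,Y)$ under $\mathbb P_{n,0}$. By Le Cam's third lemma [18, Thm. 6.6], the pair also converges under each $\mathbb P_{n,t}$, to the same law reweighted by $e^{tY-t^2/2}$. Under that law $Y\sim\mathcal N(t,1)$, and $g(Y)=\mathbb E[G_\infty\mid Y]$ is the same function for all $t$.

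Let $b(t)=\mathsf E_tg$. By (19), (22) and the uniform second-moment bound,

$$F_n(t)\to(t+c)^2b(t)-2(t+c).$$

Hence (20) gives $b(t)\ge2/(t+c)$ for $t>0$. Similarly, weak convergence and conditional Jensen show that the inner integral in (21) has lower limit at least $\mathsf E_t(g-2/(t+c))^2$. Fatou's lemma then gives

$$0\ge2\Big[(t+c)^2b-2(t+c)\Big]_{t_1}^{t_2}+\int_{t_1}^{t_2}\mathsf E_t\big((t+c)g-2\big)^2dt=\int_{t_1}^{t_2}(t+c)^2\Delta_g\,dt.$$

So $\Delta_g\le0$ almost everywhere. Since $\Delta_g$ is lower semicontinuous and $b$ is continuous, (2) holds for all $t\ge0$. This contradicts $c<\kappa$. □

### C. Upper Bound in Theorem 7

Fix $c>\kappa$. We will choose $M$, then $g$ from Lemma 5(b), then $L\ge1$, and finally $K\ge1$. The constants $C,C_0$ are independent of these choices. The constants $C_g$ may depend on $M,g,L$, but not on $K$. The symbols $O$ and $o$ may depend on all of them.

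Apply Lemma 11 to $U=(1-e^{-KV})/K$. This potential satisfies

$$0\le V-U=O(U^2),\qquad V-U\ge KU^2/2\ \text{ on }\mathcal D_0.\tag{23}$$

Using $u$ as a test function for $\Lambda_n(c)$, (14) gives $\lambda\ge\Lambda_n(c)-O(\epsilon_n)$. For large $n$, we have $\varrho\le2$ on $\Omega_c$.

Let $\psi$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Define

$$\gamma=\gamma_1+g(s/h)\,\nu,\qquad\gamma_1=2h\,\psi(s/h)\,J^{-1}\nabla\log v.\tag{24}$$

Since $c>1$, this is a smooth field on $\mathbb R^l$, and $|\gamma|\le C_g$. We claim that on $\mathcal D_0$, for large $n$,

$$R_n(\theta;\hat\theta_\gamma)\le a+U-\lambda+C_gU^2+O(\epsilon_n).\tag{25}$$

*Step 1: the region $t\ge L$.* Put $\rho=1/t+\varrho(\theta)$. By (3), we can take $L$ so large that $|g^{(j)}(x)|\le13x^{-j-1}$ for $x\ge L/2$ and $j\le3$. By (15) and (16), Lemma 6(b) then applies with $B_0$ independent of $g$ and $K$. Enlarging $L$ to absorb the term $C_gt^{-5}$, we obtain

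$$R_n\le a+\mathcal Q\gamma+C_0t^{-4}+C_g\varrho^4+C\iota h^2.$$

Write $\gamma=2hJ^{-1}\nabla\log u+k(t)\nu$, where $k=g-2/(t+c)$. By (4),

$$\mathcal Q\gamma=U-\lambda+\omega q_g(t)+2k(t)\big(\nu^{\mathrm T}W\gamma_1+h\operatorname{div}(J^{-1}W\nu)\big).$$

The last term is at most $C_g\varrho t^{-3}\le t^{-4}+C_g\varrho^4$. Outside the collar, $t^{-1}\le Ch\le C\varrho$. So (3) gives $\omega q_g\le-\omega_0Mt^{-4}+C_g\varrho^4$ throughout the region.

Finally, (17) implies

$$(h|\nabla U|)^{4/3}\le C(U^2)^{2/3}(t^{-4})^{1/3}+C(U^2+h^2N_U).$$

By Young's inequality and (14), the accumulated term $C_g\varrho^4$ is at most $t^{-4}+C_gU^2+O(\epsilon_n)$. The choice $M=(C_0+2)/\omega_0$ now proves (25) in this region.

*Step 2: the region $0\le t\le L$.* By (15) and (16), $\|\gamma_1(T)\|_{L^2}\le C\varrho(\theta)=C\sqrt U+o(1)$. Also

$$s(T)/h=t+\nabla s^{\mathrm T}\xi+O(h|\xi|^2).$$

Along any convergent sequence of parameters, $\xi$ tends in law to $\mathcal N(0,J^{-1})$, with bounded moments. In this limit, $Y=t+\nabla s^{\mathrm T}\xi$ is $\mathcal N(t,1)$ and $\mathbb E[\xi\mid Y]=\nu(Y-t)$. Hence $\mathbb E|\xi+g(Y)\nu|_W^2=a+\omega\Delta_g(t)$. Uniformly in the region, it follows that

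$$R_n\le a+\omega\Delta_g(t)+C_g\sqrt U+o(1).$$

On $[0,L]$ we have $\omega\Delta_g\le-2\eta_g$ for some $\eta_g>0$. Young's inequality gives $C_g\sqrt U\le\eta_g+C_gU^2$, with a larger $C_g$ on the right. Since $\lambda\to0$ and $U\ge0$, (25) follows.

*Step 3: extension to $\mathcal D$.* Choose $K=2C_g+2$. By (23) and (25),

$$R_n(\theta;\hat\theta_\gamma)\le1/J^*-\Lambda_n(c)-U^2+O(\epsilon_n)\quad\text{on }\mathcal D_0.\tag{26}$$

Take $\chi\in C_c^\infty$ with values in $[0,1]$, equal to $1$ near $\mathcal S$ and to $0$ on $\mathcal D\setminus\mathcal D_0$. Use the estimator $T+\chi(T)(\hat\theta_\gamma-T)$.

On a small fixed neighborhood of $\mathcal S$, Markov's inequality shows that this changes the normalized risk by $O(h^4)=O(\epsilon_n)$. Elsewhere $V\ge\eta$, and replacing $\chi(T)$ by $\chi(\theta)$ changes the risk by $O(h)$. Convexity, (26) and $R_n(\theta;T)=a+o(1)$ then bound the risk there by $1/J^*-\eta$. This proves the upper bound in (6). □

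### D. Proof of Theorem 8

*(i)* Let $\ell=h^{2/(d+2)}$, so that $h^2/\ell^2=\ell^d$. A bump of width $\ell$ inside $\mathcal D_0$, within distance $O(\ell)$ of a zero of $V$ of order $d$, gives $\Lambda_n(0)\le C\ell^d$.

Fix $c>0$. On $\Omega_c$ we have $V\ge|V|-Ch\mathbb 1\{s<0\}$. By Poincaré's inequality in the layer, every $f\in H_0^1(\Omega_c)$ satisfies, for large $n$,

$$\int\big(4h^2|\nabla f|_A^2+Vf^2\big)\ge\int\big(2h^2|\nabla f|_A^2+|V|f^2\big).\tag{27}$$

Cover $\Omega_c$, with bounded overlap, by cells contained in it that are cubes of side $\ell$ in finitely many fixed charts. The $d$-jet of $V$ vanishes nowhere near $\mathcal D_0$. So on each cell, rescaled to the unit cube, $V=\mu(p+O(\ell))$, where $\mu\ge\eta\ell^d$ and $p$ is a polynomial of degree at most $d$ and unit norm.

The first Neumann eigenvalue of $-\Delta+|p|$ on the cube is positive and continuous in $p$, hence uniformly positive. Summing over the cells in (27) gives $\Lambda_n(c)\ge\eta\ell^d$.

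It remains to compare $\Lambda_n(c)$ with $\Lambda_n(0)$. Pull the ground state $u$ back to $\mathcal D_0$ by a diffeomorphism that is $O(h)$-close to the identity in $C^1$. This gives

$$0\le\Lambda_n(0)-\Lambda_n(c)\le Ch\ell^d+Ch^2+C\int h|\nabla V|u^2.$$

On $\Omega_c$ we have $h|\nabla V|\le C(|V|+h)/(t+c)+Ch|V|^{1/2}$. This is trivial for $t\le1$ and follows from (17) otherwise. By (27) and Hardy's inequality, both $\|u/(t+c)\|_2$ and $\||V|^{1/2}u\|_2$ are $O(\ell^{d/2})$. By (14), the last integral is therefore $O((\ell^d+h)\ell^{d/2})=o(\ell^d)$. Since $\epsilon_n=o(\ell^d)$, Theorem 7 gives (i).

*(ii)* We show that, for each fixed $c\ge0$,

$$\Lambda_n(c)=z_1(4h^2|\nabla a|_A^2)^{1/3}+h\Big(\sum_i\sqrt{2\alpha_i}-c|\nabla a|_{J^{-1}}\Big)+o(h).\tag{28}$$

Then $\epsilon_n=O(h^{4/3})$, and (7) follows by letting $c_\pm\to\kappa$ in (6).

Near $\theta^*$, use coordinates $(y,s)$ with $y(\theta^*)=0$ and $y$ constant along the integral curves of $A\nabla s$. Then $|\nabla f|_A^2=\omega f_s^2+|\nabla_yf|_{A'}^2$, with no mixed term. A linear change of $y$ makes $A'(\theta^*)=I$ and

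$$V=V_0(y)+\beta(y)s+O(s^2),\qquad V_0=\tfrac12\sum_i\alpha_iy_i^2+O(|y|^3).$$

Here $\beta(0)=|\nabla a|_{J^{-1}}$ and $\omega(\theta^*)\beta(0)^2=|\nabla a|_A^2$. Absorbing the square root of the Jacobian into $f$ changes the potential by $O(h^2)$.

Put $z=s+ch$. The right side of (28), without $o(h)$, is the Dirichlet ground energy on $z>0$ of

$$-4h^2\omega(\theta^*)\partial_z^2+\beta(0)(z-ch)-4h^2\Delta_y+\tfrac12\sum_i\alpha_iy_i^2.$$

Its ground state is an Airy function on the scale $z\sim h^{2/3}$ times a Gaussian on the scale $|y|\sim h^{1/2}$. Using it as a test function, with a fixed cutoff, gives the upper bound in (28) with error $O(h^{7/6})$.

For the lower bound, fix a small $\delta$. Choose $\chi_1^2+\chi_2^2=1$, with $\chi_1$ supported in $\{|y|<\delta,\ z<h^{2/5}\}$ and equal to $1$ on the box of half that size. The energy of $f$ equals the sum of the energies of $\chi_1f$ and $\chi_2f$, minus

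$$4h^2\sum_i\int|\nabla\chi_i|_A^2f^2=O(h^{6/5})\|f\|_2^2.$$

On the support of $\chi_2$ we have $V\ge\eta h^{2/5}$, which exceeds the right side of (28). On the support of $\chi_1$,

$$V\ge V_0(y)-ch\beta(y)+(1-Ch^{2/5})\beta(y)z-Ch^2,\qquad\omega\ge(1-Ch^{2/5})\omega(y,0).$$

For each $y$, the Airy operator in $z$ is thus bounded below by

$$z_1\big(4h^2\omega(y,0)\beta(y)^2\big)^{1/3}-Ch^{16/15}\ge z_1(4h^2|\nabla a|_A^2)^{1/3}-\delta|y|^2-o(h),$$

where we used $Ch^{2/3}|y|\le\delta|y|^2+C_\delta h^{4/3}$. What remains is bounded below by a harmonic oscillator in $y$, and contributes at least $h(\sum_i\sqrt{2\alpha_i}-c\beta(0)-C\delta)$. Letting $\delta\to0$ proves (28).

*(iii)* Up to a potential of size $O(h^2)$, the operator is unitarily equivalent to $-4h^2\Delta_{A^{-1}}+V$, where $\Delta_{A^{-1}}$ is the Laplace–Beltrami operator of the metric $A^{-1}$. For a smooth nonnegative potential with a single nondegenerate interior zero, the first Dirichlet eigenvalue equals that of the harmonic approximation up to $O(h^2)$ [19]. Apply this on $\mathcal D_0$ and on a fixed, slightly larger domain. Domain monotonicity gives $\Lambda_n(c)=h\sum_i\sqrt{2\alpha_i}+O(h^2)$, and (6) concludes.

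*(iv)* Here $V=0$, $\mathcal D_0=\mathcal D$ and $\epsilon_n=O(h^4)$. As $ch$ increases, $\partial\Omega_c$ moves outward with initial speed $1/|\nabla s|=|\mathsf n|_\Sigma$. Hadamard's variation formula gives

$$\Lambda_n(c)=4h^2\Big(\lambda_1-ch\int_{\partial\mathcal D}|\nabla\varphi|_A^2|\mathsf n|_\Sigma\,dS+o(h)\Big).$$

Let $c_\pm\to\kappa$ in (6).

In (ii) and (iv), letting $c$ decrease to $\kappa$ sufficiently slowly in (24) gives one sequence of estimators that attains the expansion. □

### E. Proof of Theorem 9

Let $\ell=h^{2/(d+2)}$ and $x=(\theta-\theta^*)/\ell$.

*Lower bound.* For $f\in C_c^\infty(\operatorname{int}\mathcal D)$ with $\|f\|_2=1$, integration by parts and completing the square give $\int f^2\mathcal Q\gamma\ge-4h^2\int|\nabla f|_A^2$. By Lemma 6(a),

$$nr_n\ge\frac1{J^*}-\int\big(4h^2|\nabla f|_A^2+Vf^2\big)-O(h^2).$$

Rescaling near-minimizers for $\lambda_*$ yields $nr_n\ge1/J^*-(\lambda_*+o(1))\ell^d$.

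*Upper bound.* In the construction of $G$ below, freeze $J,W,A$ at $\theta^*$. Fix $x_0\in\mathcal C$ and a small $\delta>0$. The open set $\mathcal C-\delta x_0$ contains $\overline{\mathcal C}$, and $P(x-\delta x_0)\ge(1-C\delta)P(x)-C\delta$ on $\mathcal C$.

Let $u$ be the Dirichlet ground state of $-4\operatorname{div}(A\nabla)+P$ on $(\mathcal C-\delta x_0)\cap\{|x|<3R\}$. By the preceding inequality, its eigenvalue is $\lambda'\ge\lambda_*-C\delta$. Take $R\ge\delta^{-1/2}$ so large that $P\ge\lambda_*$ on $\overline{\mathcal C}\cap\{|x|\ge R\}$.

Let $G_0=2J^{-1}\nabla\log u$ and $\chi=\cos^2\vartheta$, where $\vartheta$ is smooth, equals $0$ for $|x|\le R$ and $\pi/2$ for $|x|\ge2R$, and satisfies $|\nabla\vartheta|\le C/R$. Choose $G\in C_c^\infty$ equal to $\chi G_0$ near $\overline{\mathcal C}$. On $\overline{\mathcal C}$,

$$\begin{aligned}2\operatorname{div}(J^{-1}WG)+|G|_W^2&=\chi(P-\lambda')+2\nabla\chi^{\mathrm T}J^{-1}WG_0-\chi(1-\chi)|G_0|_W^2\\&\le\chi(P-\lambda')+4|\nabla\vartheta|_A^2\le P-\lambda_*+C\delta.\end{aligned}\tag{29}$$

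Apply Lemma 6(b) to $\gamma=\rho G(x)$, with $\rho=h/\ell=\ell^{d/2}$. Its error is $o(\ell^d)$.

For $\theta\in\mathcal D$ with bounded $x$, we have $V=\ell^d(P(x)+o(1))$ and $\operatorname{dist}(x,\mathcal C)=o(1)$. So (29) gives

$$R_n(\theta;\hat\theta_\gamma)\le1/J^*-(\lambda_*-C\delta-o(1))\ell^d.$$

For large $|x|$ the same bound holds, because $G=0$ there and $V\ge\eta|\theta-\theta^*|^d$ on $\mathcal D$. Letting $\delta\to0$ completes the proof. □
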